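# Lower Bounds for Learning from the Version Space and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable binary classification, Kääriäinen refines empirical risk minimization by using unlabeled data to find the center of the version space. We determine how far this approach can be taken by any rule that sees $n$ labeled examples only through their version space and also receives $m$ fresh unlabeled examples. Over classes of VC dimension at most $D$, where $n\ge D\ge 9$, the optimal worst-case expected error of such rules is
$$\Theta\Big(\frac Dn\,\min\Big\{\ln\frac{en}{D},\ 1+\frac nm\Big\}\Big).$$

Our main result is the lower bound. It applies to improper and randomized rules, and a single class of Littlestone dimension at most $D$ witnesses it for all these sample sizes. For $m\le n$ it holds even if the labels of the fresh examples are revealed. In the worst case, about $n/\ln(en/D)$ fresh examples, labeled or not, therefore improve on an arbitrary consistent classifier by only a constant factor. The matching upper bound is attained by a vote of suitably modified centers.

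## 1 Introduction

We consider semi-supervised learning in the *realizable case*. The learner knows a class $F$ of classifiers $f:\mathcal X\to\{0,1\}$ that contains the target $f_0$. There is a *labeled sample* $(X_i,f_0(X_i))$, $1\le i\le n$, and an *unlabeled sample* $U_1,\dots,U_m$. All $n+m$ instances are drawn independently from an unknown marginal $P$. The goal is a classifier $f$ with small *generalization error* $\epsilon(f)=\mathbb P(f(X)\ne f_0(X))$. To avoid questions of measurability, we take $\mathcal X$ to be countable.

The classifiers in $F$ that fit the labeled sample form the *version space* $V$. Empirical risk minimization (ERM) returns any one of them. Kääriäinen [1] proposed to estimate the disagreement metric $d(f,g)=\mathbb P(f(X)\neq g(X))$ from the unlabeled sample and to return the center of $V$. In the limit of many unlabeled examples, this replaces the diameter of $V$ by its radius in the error bound, a gain of at most a factor of 2. The center is only one way of combining $V$ with unlabeled data. We ask how much the best way gains, and how much unlabeled data it needs.

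The gap at stake is a logarithm. If $F$ has VC dimension $D$, every consistent classifier in $F$ has error $O((D/n)\ln(en/D))$ with high probability [2]. This can be tight for ERM [3] and for all proper learners [4]. Learners with full access to the labeled sample attain the optimal order $D/n$ [5, 6, 7]. Earlier comparisons of supervised and semi-supervised learning, such as [8, 9], give the learner this full access, so they do not say what can be recovered from $V$.

We prove that for $n\ge D\ge9$ the answer is, up to absolute constants,
$$\rho(D,n,m)=\frac Dn\,\min\Big\{\ln\frac{en}{D},\ 1+\frac nm\Big\},\qquad\text{where } n/0=\infty .$$
There are three regimes. Up to $m\approx n/\ln(en/D)$, no rule improves the worst-case order of ERM. From there to $m=n$, the optimal order is $D/m$. Beyond $m=n$ it is $D/n$. In the first two regimes the lower bound survives even if the fresh examples are labeled. Once the version space is known, those labels are thus worth only a constant factor in the worst case.

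The closest lower bounds we know of concern *monotone adversaries*, which insert correctly labeled examples into the sample. Larsen, Pabbaraju and Shetty [10] showed that such insertions break the known optimal learners. Mehrotra [11] showed that they force the logarithm on every learner, for suitable classes with $D\ge2$. We regard the case $m=0$ of our bound as a variant of that result. What is new is that the logarithm persists when the learner also holds an uncorrupted sample of nearly linear size, together with the sharp dependence on that size. This conclusion carries over to monotone adversaries with sufficiently many insertions (Section 3.4).

The fresh sample is the main obstacle in the proof. We need pairs of learning problems that give rise to the same version space, although their targets disagree. Their labeled distributions must also be almost identical, and the class must have bounded dimension. We obtain these properties together from a set system built out of anticommuting matrices.

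## 2 Version Space Rules

A *version space rule* for $F$ maps $(V,U_1,\dots,U_m)$ to a classifier. It may depend on $F$, $n$ and $m$, use randomness, and output a randomized classifier or a classifier outside $F$. There is no restriction on computation.

The empirical center of [1] is such a rule. So are the Gibbs and Bayes classifiers obtained by restricting a prior to $V$, and the minimizer of a regularizer over $V$. The prior or regularizer may depend on the unlabeled sample and on the point being classified.

There is a statistical reason to expect such rules to do well. Under target $f$, a labeled sample has probability $\mathbb 1[f\in V]\prod_i P(X_i)$. Hence $V$ is a sufficient statistic when $P$ is known. Our question is how large a sample from $P$ can stand in for this knowledge.

We write $[q]=\{1,\dots,q\}$ and identify sets with their indicator functions. The *Littlestone dimension* of a class is the smallest worst-case number of mistakes of a deterministic online learner for it. It is at least the VC dimension [12], so we can bound both dimensions by describing an online strategy.

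## 3 The Lower Bound

We first build a class of constant dimension, in which the sample size is about $\nu$ and the error to be forced is of order $q/\nu$. The integer $q$ may be as large as $\frac14\ln\nu$.

There will be two kinds of problems. A *leaf problem* has on the order of $e^q$ relevant heavy points, each of mass $q/\nu$, so the labeled sample has a constant chance of missing exactly one of them. A *hub problem* has $q$ relevant light points, each of mass $1/\nu$, so the sample misses a constant fraction of them. Each hub has $q$ leaves, and each of its light points is a heavy point of one leaf, with the opposite label. For typical hubs, all the other heavy points are shared with the leaves and carry the same labels. This is what keeps the fresh sample from telling the problems apart.

### 3.1 A Set System from Anticommuting Matrices

Fix an integer $q\ge4$, let $N=\lfloor qe^q/32\rfloor$, and fix a prime $p\ge 4Nq$. Over $\mathbb F_p$, put
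$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \zeta=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \omega=\begin{pmatrix}0&-2\\1&0\end{pmatrix}.$$
Following the classical Jordan–Wigner construction, define linear maps on $\Lambda=(\mathbb F_p^2)^{\otimes(q+1)}$ by
$$\gamma_l=\zeta^{\otimes(l-1)}\otimes\sigma\otimes I^{\otimes(q+1-l)}\quad(l\in[q]),\qquad \gamma_0=\zeta^{\otimes q}\otimes\omega .$$
They anticommute pairwise, $\gamma_l^2=I$ for $l\in[q]$, and $\gamma_0^2=-2I$. Let $\beta_j=\gamma_j+\gamma_0$. For distinct $l,j\in[q]$ we have
$$(\gamma_l-\gamma_j)^2=2I,\qquad(\gamma_j-\beta_j)^2=-2I,\qquad(\gamma_l-\beta_j)^2=0 .$$
Thus $\gamma_l-\gamma_j$ and $\gamma_j-\beta_j$ are invertible. The image $K_{lj}$ of $\gamma_l-\beta_j$ is a proper subspace of $\Lambda$ and is annihilated by $\gamma_l-\beta_j$. Whenever the subspaces are defined, it follows that
$$K_{lj}\cap K_{l'j}=\{0\}\quad(l\ne l'),\qquad K_{lj}\cap K_{lj'}=\{0\}\quad(j\ne j'). \tag{1}$$
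Indeed, a vector in the first intersection is annihilated by $\gamma_l-\gamma_{l'}$, and one in the second by $\gamma_j-\gamma_{j'}$.

Let $\Pi=[q]\times\Lambda$. We call $(l,\xi)\in\Pi$ a *point of type* $l$. The *blocks of type* $j$ are the sets
$$B(j,\eta)=\{(l,\xi)\in\Pi \mid l\ne j,\ \xi-\eta\in K_{lj}\},\qquad\eta\in\Lambda,$$
regarded as indexed by $(j,\eta)$. A *star* is a pair $s=(\psi,\chi)\in\Lambda^2$. With it we associate
$$x_l(s)=(l,\psi+\gamma_l\chi),\qquad B_j(s)=B(j,\psi+\beta_j\chi),\qquad C(s)=\{x_1(s),\dots,x_q(s)\}.$$

**Lemma 1.** *The following statements hold.*

*(a) $x_l(s)\in B_j(s)$ if and only if $l\ne j$.*

*(b) For every point $x$ and block $B$ of the same type $j$, exactly one star has $x_j(s)=x$ and $B_j(s)=B$.*

*(c) Every block contains at most a fraction $1/p$ of $\Pi$.*

*(d) The class of all blocks and all sets $C(s)$ can be learned online with at most 3 mistakes.*

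*Proof.* Part (a) holds because $(\gamma_l-\beta_j)\chi\in K_{lj}$ for $l\neq j$, and a block has no points of its own type. Part (b) holds because $\gamma_j-\beta_j$ is invertible. Part (c) holds because each $K_{lj}$ is a proper subspace.

For (d) we make two observations. First, two points $(l,\xi)$ and $(l',\xi')$ of different types lie in exactly one set $C(s)$, since $\gamma_l-\gamma_{l'}$ is invertible. If $B(j,\eta)$ contains both points, then $j\notin\{l,l'\}$ and $\eta-(\psi+\beta_j\chi)\in K_{lj}\cap K_{l'j}$. By (1), this block is $B_j(s)$.

Second, if $(l,\xi)\in B_j(s)$, then $\xi-(\psi+\gamma_l\chi)\in K_{lj}$. By (1), a point outside $C(s)$ therefore lies in at most one of $B_1(s),\dots,B_q(s)$. By (a), a point of $C(s)$ is omitted by exactly one of them.

The online learner starts by predicting 1 only on points already seen to be positive. After two mistakes it has two distinct positive points $(l,\xi)$ and $(l',\xi')$.

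If $l\ne l'$, the target is one of $C(s),B_1(s),\dots,B_q(s)$ for a known star $s$. The learner now predicts according to $C(s)$. By the second observation, one more mistake identifies the target.

If $l=l'$, the target is a block whose type $j$ satisfies $0\ne\xi-\xi'\in K_{lj}$. By (1) this determines $j$, and hence the target's points of type $l$, namely $\{l\}\times(\xi+K_{lj})$. The learner predicts 1 exactly on these points. One more mistake supplies a positive point of another type, which identifies the target by the first observation. □

### 3.2 The Hard Class

A *leaf* is a pair $w=(B,T)$, where $B$ is a block and $T=(t_1,\dots,t_N)\in\Pi^N$. The type of $w$ is the type of $B$. We call the indices $i\in[N]$ *slots*. Slot $i$ is *active* for $w$ if $t_i$ has the same type as $B$.

A *hub* is a triple $h=(s,i,T')$, where $s$ is a star, $i$ is a slot, and $T'\in\Pi^{[N]\setminus\{i\}}$. Its $q$ leaves are
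$$w_j(h)=\big(B_j(s),\ T'\text{ with }x_j(s)\text{ inserted in slot }i\big),\qquad j\in[q].$$
By Lemma 1(b), a leaf belongs to exactly one hub for each of its active slots, and to no other hubs. The numbers of hubs and leaves satisfy
$$\frac{N_{\rm hub}}{N_{\rm leaf}}=\frac{N|\Lambda|^2|\Pi|^{N-1}}{q|\Lambda|\,|\Pi|^N}=\frac N{q^2}. \tag{2}$$

Two distinct leaves of a hub are called *siblings*. Their tuples differ exactly in the slot of that hub. This has three consequences.

(S1) *Two distinct leaves share at most one hub.* Their tuples determine its slot, and a leaf has at most one hub in each slot.

(S2) *A leaf $u$ outside a hub $h$ is a sibling of at most one leaf of $h$.* Let $i$ be the slot of $h$. If $u$ is a sibling of a leaf $w$ of $h$, their common hub has a slot other than $i$, so $u$ and $w$ agree in slot $i$. Different leaves of $h$ disagree in that slot.

(S3) *Distinct leaves $w,w'$ that are not siblings have at most two common siblings.* Suppose $u$ shares a hub with $w$ in slot $i$ and a hub with $w'$ in slot $i'$. Then $i\ne i'$, since otherwise the two hubs would coincide. So the tuples of $w$ and $w'$ differ exactly in slots $i$ and $i'$, which leaves two choices for $i$. Given $i$, the leaf $u$ is determined: it belongs to the hub of $w$ in slot $i$ and agrees with $w'$ in that slot.

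The domain of the class $F_q$ consists of $\Pi$, points $z_1,\dots,z_q$, a point $y_h$ for each hub, a point $y_w$ for each leaf, and a point $*$. The class has one classifier for each hub and one for each leaf:

- For a hub $h=(s,i,T')$, the classifier $f_h$ is 1 exactly on $C(s)$, on $y_h$, and on the points $y_w$ for the leaves $w$ of $h$.
- For a leaf $w=(B,T)$ of type $j$, the classifier $f_w$ is 1 exactly on $B$, on $z_j$, on the points $y_h$ for the hubs $h$ of $w$, on $y_w$, and on the points $y_u$ for the siblings $u$ of $w$.

Finally, let $G=\bigcup_{q\ge4}F_q$. Here the domains are disjoint except for $*$, and each classifier is extended by 0 outside its own domain.

**Lemma 2.** *The Littlestone dimension of $G$ is at most 9.*

*Proof.* We predict 0 on $*$ and run a separate strategy on each of the other four kinds of points. Each strategy starts by predicting 1 only on points already seen to be positive. Its first mistake thus reveals $q$.

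On $\Pi$, Lemma 1(d) gives at most 3 mistakes. On the points $z_l$ there is at most 1 mistake. On the points $y_h$, two positive points identify the target by (S1), so there are at most 2 mistakes.

On the points indexed by leaves, two mistakes give distinct positive points $y_w$ and $y_{w'}$. If $w,w'$ are not siblings, (S3) leaves at most two candidates, and at most one more mistake is made. If they are leaves of a hub $h$, then by (S1) and (S2) the target is $f_h$ or $f_u$ for a leaf $u$ of $h$. We then predict according to $f_h$. A further mistake can only be a positive point $y_v$ with $v$ outside $h$, and this identifies the target by (S2).

The total is at most $3+1+2+3=9$. □

### 3.3 Two Explanations for One Version Space

Let $\nu\ge e^{4q}$ be real. We define marginals $P_w$ and $P_h$ as follows. An instance is generated by drawing a *cell* and returning the point listed for that cell in Table 1. The heavy and light cells have total probability $(Nq+q+1)/\nu<1$.

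**Table 1.** The marginals for a leaf $w=(B,T)$ of type $j$ and for a hub $h=(s,i,T')$

| Cell | Probability | Point under $P_w$ | Point under $P_h$ |
|---|---|---|---|
| heavy cell $i'\in[N]$ | $q/\nu$ | $t_{i'}$ | $t'_{i'}$ if $i'\neq i$, and $*$ if $i'=i$ |
| light cell $0$ | $1/\nu$ | $y_w$ | $y_h$ |
| light cell $l\in[q]$ | $1/\nu$ | $z_l$ if $l\ne j$, and $*$ if $l=j$ | $x_l(s)$ |
| remaining cell | the rest | $*$ | $*$ |

Let $\pi_{q,\nu}$ be the following prior on learning problems. With probability $1/2$ choose $(f_w,P_w)$ for a uniformly random leaf. Otherwise choose $(f_h,P_h)$ for a uniformly random hub. The next lemma is the core of the lower bound.

**Lemma 3.** *There are absolute constants $q_0\ge4$ and $c_1>0$ with the following property. Suppose that $q\ge q_0$, $\nu\ge e^{4q}$, $|n-\nu|\le2\sqrt\nu$ and $m\le4\nu/q$. Draw a problem from $\pi_{q,\nu}$. If $\hat f$ is computed, possibly at random, from the version space in $G$ of $n$ labeled examples and from $m$ fresh labeled examples, then*
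$$\mathbb E\min\{\epsilon(\hat f),\,q/\nu\}\ge c_1q/\nu .$$

*Proof.* All $o(1)$ terms refer to $q\to\infty$ and are uniform over the allowed $\nu$ and $n$. We take $q_0$ to be a sufficiently large integer.

*Good pairs.* For a hub $h=(s,i,T')$ and $j\in[q]$, call $(h,j)$ *good* if no entry of $T'$ lies in $\bigcup_lB_l(s)$ and at most $e^q/8$ entries of $T'$ have type $j$. For a uniformly random pair, the first condition fails with probability at most $Nq/p\le1/4$, by Lemma 1(c). The expected number of entries of type $j$ is $(N-1)/q\le e^q/32$, so the second fails with probability at most $1/4$. Hence there are at least $qN_{\rm hub}/2$ good pairs.

Since $C(s)\subseteq\bigcup_lB_l(s)$, in a good pair $f_h$ and the classifiers of all leaves of $h$ vanish on the entries of $T'$.

*Events for the labeled sample.* For $J\subseteq[q]$, let $L_J$ be the event that the light cells missed by the $n$ draws are exactly those in $J$, and that at most $20q$ draws fall in light cells. In particular, light cell 0 is hit on $L_J$. The probability $\alpha_J$ of $L_J$ is the same in every problem. By Markov's inequality, for each $j\in[q]$,
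$$\sum_{J\ni j}\alpha_J\ \ge\ \Big(1-\frac1\nu\Big)^n-\Big(1-\frac2\nu\Big)^n-\frac{n(q+1)}{20q\nu}\ =\ e^{-1}-e^{-2}-\frac1{20}+o(1)\ \ge\ \frac16. \tag{3}$$

For a leaf $w$ with active slot $i$, let $H_i$ be the event that heavy cell $i$ is missed and the heavy cells of all other active slots are hit. For fixed $w$, these events are disjoint.

Now fix a good pair $(h,j)$ with $h=(s,i,T')$, and put $w=w_j(h)$. Condition on which draws fall in which light cells, and suppose there are $b\le20q$ such draws. A given heavy cell is then missed with probability
$$u=\Big(1-\frac q{\nu-q-1}\Big)^{n-b}=e^{-q+o(1)}\in\big[e^{-q}/2,\ 2e^{-q}\big].$$
Given that heavy cell $i$ is missed, each other heavy cell is missed with probability at most $u$. So $H_i$ has conditional probability at least $u(1-ue^q/8)\ge e^{-q}/4$. In the problem $(f_w,P_w)$ we therefore have
$$\mathbb P(L_J\cap H_i)\ge\alpha_Je^{-q}/4. \tag{4}$$

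*The common version space.* For $J\ni j$, put
$$V_{h,J}=\{f_h\}\cup\{f_{w_l(h)}\mid l\in J\}.$$

In the problem $(f_h,P_h)$, the event $L_J$ implies $V=V_{h,J}$. The positive example $y_h$ leaves only $f_h$ and the classifiers of the leaves of $h$. All of these are correct on $*$ and on the entries of $T'$. Each observed positive example $x_l(s)$, $l\notin J$, removes exactly $f_{w_l(h)}$.

In the problem $(f_w,P_w)$, the event $L_J\cap H_i$ also implies $V=V_{h,J}$. The positive example $y_w$ leaves only the classifiers of $w$, its hubs and its siblings. Consider a hub $h'$ of $w$ with star $s'$ and slot $i'\ne i$. The point $t_{i'}=x_j(s')$ is observed with label 0. By Lemma 1(a), it removes $f_{h'}$ and the classifiers of all leaves of $h'$ other than $w$. Only $f_h$ and the classifiers of the leaves of $h$ can remain. They are all correct on $y_w$, on $*$ and on the entries of $T'$, and heavy cell $i$ was not drawn. Each observed negative example $z_l$, $l\notin J$, removes exactly $f_{w_l(h)}$.

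*The fresh sample.* At $x=x_j(s)$ we have $f_h(x)=1$ and $f_w(x)=0$. Let $e_{h,j,J}$ be the probability that the rule misclassifies $x$ when given $V_{h,J}$ and a fresh sample from $(f_h,P_h)$. Define $e'_{h,j,J}$ in the same way for $(f_w,P_w)$.

Couple the two fresh samples by using the same cells. They coincide, labels included, unless a light cell or heavy cell $i$ is drawn. These cells have total probability at most $3q/\nu$. Hence
$$e_{h,j,J}+e'_{h,j,J}\ \ge\ (1-3q/\nu)^m\ \ge\ e^{-6qm/\nu}\ \ge\ e^{-24}. \tag{5}$$

*Adding up.* In a hub problem, count only errors on the $q$ points $x_j(s)$, with weight $1/\nu$ each. In a leaf problem, count only an error on $t_i$ on the event $H_i$, with weight $q/\nu$. In both cases the counted loss is at most $\min\{\epsilon(\hat f),q/\nu\}$. The pairs $(h,j)$ correspond bijectively to the pairs consisting of a leaf and one of its active slots. Given the problem, the fresh sample is independent of the labeled sample. Thus (4) yields
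$$\mathbb E\min\{\epsilon(\hat f),q/\nu\}\ \ge\sum_{(h,j)\text{ good}}\ \sum_{J\ni j}\alpha_J\left(\frac{e_{h,j,J}}{2N_{\rm hub}\,\nu}+\frac{qe^{-q}\,e'_{h,j,J}}{8N_{\rm leaf}\,\nu}\right).$$
By (2) and $N\ge qe^q/64$, the coefficients of $e_{h,j,J}$ and $e'_{h,j,J}$ inside the parentheses are both at least $1/(512N_{\rm hub}\nu)$. By (3) and (5), the sum is at least
$$\frac{qN_{\rm hub}}2\cdot\frac16\cdot\frac{e^{-24}}{512N_{\rm hub}\,\nu}=\frac{e^{-24}}{6144}\cdot\frac q\nu .\qquad\square$$

### 3.4 The General Bound and Its Consequences

The dependence on $D$ is obtained by taking independent copies of the construction.

**Theorem 1.** *There is an absolute constant $c>0$ such that for every integer $D\ge9$ some class $F$ of Littlestone dimension at most $D$, and hence of VC dimension at most $D$, has the following property. For all $n\ge D$, all $m\ge0$ and every version space rule, there are a target in $F$ and a finitely supported marginal for which the output $\hat f$ satisfies*
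$$\mathbb P\big(\epsilon(\hat f)\ge c\,\rho(D,n,m)\big)\ge c .$$
*If $m\le n$, this remains true when the rule is also given the labels of the $m$ fresh examples.*

*Proof.* Let $k=\lfloor D/9\rfloor\geq D/18$. Take $k$ disjoint copies of the domain of $G$, and let $F$ consist of the functions whose restriction to each copy is in $G$. By Lemma 2, its Littlestone dimension is at most $9k\le D$. Put
$$\nu=n/k,\qquad q=\big\lfloor\min\{\tfrac14\ln\nu,\ n/m\}\big\rfloor,$$
and note that $\ln\nu\ge\ln(en/D)$. We will use the fact that a random variable $Z\in[0,a]$ with $\mathbb EZ\ge\kappa a$ satisfies $\mathbb P(Z\ge\kappa a/2)\ge\kappa/2$.

Suppose first that $q\ge q_0$. Then $q/\nu$ is at least an absolute constant times $\rho(D,n,m)$. Draw a problem from $\pi_{q,\nu}$ independently in each copy, and let $P$ be the uniform mixture of the $k$ marginals. Then $\epsilon(\hat f)=\frac1k\sum_r\epsilon_r$, where $\epsilon_r$ is the error in the problem of copy $r$.

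Let $n_r$ and $m_r$ count the labeled and the fresh examples in copy $r$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both
$$|n_r-\nu|\le2\sqrt\nu\qquad\text{and}\qquad m_r\le4m/k\le4\nu/q.$$
Condition on the copy in which each example falls, and on the problems and examples in all copies other than $r$. The problem in copy $r$ still has distribution $\pi_{q,\nu}$. Since $V$ is the product of the version spaces of the copies, the rule becomes a rule of the kind covered by Lemma 3. Therefore $\mathbb E\min\{\epsilon_r,q/\nu\}\ge c_1q/(2\nu)$.

Apply the fact above to $Z=\frac1k\sum_r\min\{\epsilon_r,q/\nu\}\le\epsilon(\hat f)$. This proves the claim for a random problem, and hence for some fixed problem.

If $q<q_0$, then $\rho(D,n,m)=O(D/n)$ and the standard argument of [7] suffices. In each copy, fix two classifiers of $G$ and a point where they differ, and choose the target from the two by a fair coin. Give each of these $k$ points mass $1/(4n)$, and put the remaining mass on a copy of $*$. The rule's input depends on at most $2n$ labels. Each of the $k$ points thus has its label unobserved with probability at least $1/2$, and in that case it is misclassified with probability $1/2$. The error $Z$ on these points lies in $[0,k/(4n)]$ and has mean at least $k/(16n)$. The same fact completes the proof. □

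Theorem 1 bounds the actual error from below. It therefore also limits every generalization error bound for a version space rule that holds with confidence greater than $1-c$, however that bound is computed.

The theorem also extends to the monotone adversaries of [10] when the learner has an additional trusted sample of size $m$, unlabeled or, if $m\le n$, labeled. For given $D,n,m$, all marginals in the proof are supported on one finite set $\Omega$. Let the adversary insert correctly labeled examples until each point of $\Omega$ on which $V$ is unanimous occurs exactly $n$ times. It then adds copies of $*$ until there are $n|\Omega|$ examples. Every point of the original sample is a point of unanimity, so the resulting multiset is a function of $V$. Any learner that receives it in random order, together with the trusted sample, is subject to the lower bound.

## 4 A Matching Upper Bound

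We now show that Theorem 1 is tight. We keep the idea of choosing a center of $V$, but measure a classifier's distance only to those rivals that it cannot reject in a pairwise test. This way of turning tests into an estimator is taken from Birgé's T-estimators [13].

The tests use Hanneke's optimal learner [6]. For every class of VC dimension at most $D$, where $D\geq1$, this is a deterministic learner $\mathcal A$ with the following guarantee. For a realizable i.i.d. sample $S$ of any size $r\ge1$ and all $\delta\in(0,1)$,
$$\mathbb P\big(\epsilon(\mathcal A(S))>c_0(D+\ln(1/\delta))/r\big)\le\delta, \tag{6}$$
where $c_0\ge1$ is an absolute constant. On the empty sample we let $\mathcal A$ return a fixed classifier.

### 4.1 A Center Based on Pairwise Tests

Let $W=(u_1,\dots,u_t)$ be a sequence of instances. For $f,g\in V$, let $\Delta(f,g)=\{i\mid f(u_i)\ne g(u_i)\}$. Choose a uniformly random subset of $[t]\setminus\Delta(f,g)$. Run $\mathcal A$ on the corresponding instances, in random order, with the labels that $f$ and $g$ both assign. We say that $g$ *challenges* $f$ if, with probability at least $1/2$, the output agrees with $g$ on at least half of the indices in $\Delta(f,g)$.

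Every output agrees with one of $f,g$ on at least half of these indices. So for every pair, at least one challenges the other. Define
$$r_W(f)=\max\{|\Delta(f,g)|\ :\ g\in V\text{ challenges }f\}.$$
Let $\hat f_W$ minimize $r_W$ over $V$, with ties broken by a fixed well-ordering of $F$. This classifier depends only on $V$ and on the multiset of entries of $W$. If every rival were counted, it would be the empirical center of [1]. Since $f_0\in V$,
$$|\Delta(\hat f_W,f_0)|\le\max\{r_W(\hat f_W),\,r_W(f_0)\}=r_W(f_0). \tag{7}$$

**Lemma 4.** *Let $F$ have VC dimension at most $D$, where $D\ge1$. Let $W$ consist of $t$ fresh draws from $P$, where $1\le t\le n/15$. Then $\mathbb E\exp(r_W(f_0)/2)\le 6C_1^D$ for an absolute constant $C_1$.*

*Proof.* Let $R$ be an independent, uniformly random subset of $[t]$. Let $g_R$ be the output of $\mathcal A$ on the instances indexed by $R$, in random order and labeled by $f_0$. Put
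$$Z=\max_{g\in V}\big|\{i\notin R\ :\ g_R(u_i)\ne f_0(u_i)\text{ and }g(u_i)\ne f_0(u_i)\}\big|.$$
Suppose $r_W(f_0)=\ell$, witnessed by a challenger $g$. The set $R$ avoids $\Delta(f_0,g)$ with probability $2^{-\ell}$. Given this, it has the distribution used in the test, so $Z\ge\ell/2$ with conditional probability at least $1/2$. Hence
$$\mathbb P(r_W(f_0)=\ell)\le2^{\ell+1}\,\mathbb P(Z\ge\ell/2). \tag{8}$$

Condition on $R$, its order, and the instances it indexes. Pool the $n$ labeled instances with the other $t-|R|$ entries of $W$. By exchangeability, we may first draw the pool and then choose uniformly which $t-|R|$ positions are unlabeled.

Let $Q$ be the number of positions in the pool where $g_R$ errs. For $g\in F$, consider the set of positions where both $g$ and $g_R$ err. By Sauer's lemma, for any $\theta\in(0,1]$ the number of different such sets is at most
$$\sum_{i\le D}\binom Qi\le\theta^{-D}(1+\theta)^Q .$$
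If $Z\ge\ell/2$, one of these sets has size at least $\ell/2$ and is entirely unlabeled. For a fixed set this has probability at most $\tau^{\ell/2}$, where $\tau=t/(n+t)\le1/16$. The variable $Q$ is binomial with at most $n+t$ trials and success probability $\epsilon(g_R)$. Choosing $\theta=\tau/(8c_0)$ gives
$$\mathbb P(Z\ge\ell/2)\le(8c_0)^D\,\tau^{\ell/2-D}\ \mathbb E\exp\big(t\,\epsilon(g_R)/(8c_0)\big).$$

Given a nonempty $R$, (6) says that $|R|\epsilon(g_R)/c_0-D$ is stochastically dominated by a standard exponential variable. So the event $|R|\ge t/4$ contributes at most $2e^{D/2}$ to the last expectation. The event $|R|<t/4$ has probability at most $e^{-t/8}$ by Hoeffding's inequality, and so contributes at most 1.

For $\ell\ge2D$ we have $\tau^{\ell/2-D}\le16^D4^{-\ell}$, and (8) yields
$$\mathbb P(r_W(f_0)=\ell)\le6\,(128c_0\sqrt e)^D\,2^{-\ell}\le C_1^D\,2^{-\ell},\qquad C_1=768c_0\sqrt e .$$
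The final bound also holds for $\ell<2D$, where it exceeds 1. Multiply by $e^{\ell/2}$ and sum over $\ell$, using $1/(1-\sqrt e/2)<6$. □

### 4.2 A Generalization Error Bound by Voting

Lemma 4 and (7) control the errors on $W$ itself. To control the generalization error, we add the point to be classified to $W$ and vote over several lengths of $W$. The analysis uses the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [14].

**Theorem 2.** *Let $F$ have VC dimension at most $D$, and let $D,n,m\ge1$. There is a deterministic version space rule, in general improper, such that for every target in $F$, every marginal and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\epsilon(\hat f)\le C\,\frac{D+\ln(1/\delta)}{\min\{n,m\}} .$$
*Here $C$ is an absolute constant.*

*Proof.* Let $M=\lfloor\min\{m,n/15\}/2\rfloor$. If $M=0$, the claim is trivial for $C\ge30$. Otherwise, for $M<t\le2M$ define
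$$g_t(x)=\hat f_{(U_1,\dots,U_{t-1},x)}(x),$$
and let $\hat f$ be the majority vote of these $M$ classifiers. Write $I_t=\mathbb 1[g_t(U_t)\ne f_0(U_t)]$ and $r_t=r_{(U_1,\dots,U_t)}(f_0)$, and let $\bar r=\frac1M\sum_tr_t$. All sums are over $M<t\le 2M$.

Given the labeled sample and $U_1,\dots,U_{t-1}$, the variable $I_t$ is Bernoulli with mean $\epsilon(g_t)$. The conditional expectation of $e^{-I_t}$ is thus at most $e^{-\epsilon(g_t)/2}$. Conditioning successively from $t=2M$ downwards gives
$$\mathbb E\exp\Big(\tfrac12\sum_t\epsilon(g_t)-\sum_tI_t\Big)\le1. \tag{9}$$

Next, condition on the labeled sample, the multiset $\{U_1,\dots,U_t\}$, and $U_{t+1},\dots,U_{2M}$. This determines $\hat f_{(U_1,\dots,U_t)}$, all $r_{t'}$ with $t'\ge t$, and all $I_{t'}$ with $t'>t$. The point $U_t$ is uniform on the multiset, so by (7) the conditional mean of $I_t$ is at most $r_t/M$. The conditional expectation of $e^{I_t}$ is therefore at most $e^{2r_t/M}$. Conditioning successively from $t=M+1$ upwards gives
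$$\mathbb E\exp\Big(\sum_tI_t-2\bar r\Big)\le1. \tag{10}$$

Finally, Jensen's inequality and Lemma 4 give $\mathbb Ee^{\bar r/2}\le6C_1^D$. Apply Markov's inequality to this bound, to (9) and to (10), each with failure probability $\delta/3$. With probability at least $1-\delta$,
$$\sum_t\epsilon(g_t)\le8\ln(6C_1^D)+12\ln(3/\delta).$$
The vote errs only where at least half of the voters do, so $\epsilon(\hat f)\le\frac2M\sum_t\epsilon(g_t)$. Since $M\ge\min\{n,m\}/60$, the theorem follows. □

Combining the two theorems gives the exact order.

**Corollary 1.** *For $n\ge D\ge9$ and $m\ge0$,*
$$\sup_{F:\ \mathrm{VC}(F)\le D}\ \ \inf_{\text{version space rules}}\ \ \sup_{f_0\in F,\ P}\ \mathbb E\,\epsilon(\hat f)=\Theta\big(\rho(D,n,m)\big),$$
*with absolute constants. For $m\le n$ the order is the same if the fresh examples are labeled.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, a rule that returns any member of $V$ has expected error $O((D/n)\ln(en/D))$ [2]. For $m\ge1$, integrating the tail bound of Theorem 2 gives expected error $O(D/n+D/m)$. Use whichever rule has the smaller bound. □

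### 4.3 Comparison with the Empirical Center

The tests of Section 4.1 cannot be omitted. The following variant of the usual coupon collector example shows that the plain center can retain the logarithm even when the metric $d$ is known exactly.

**Proposition 1.** *For all $n\ge D\ge1$ there are a finite class of VC dimension $D$, a target in it and a marginal for which the center of $V$ under $d$ has expected error $\Omega((D/n)\ln(en/D))$. The same holds for the empirical center for all sufficiently large $m$.*

*Proof.* Let $K=\lfloor\sqrt{n/D}\rfloor$. The sets $\emptyset$, $\{a_i\}$ and $\{a_i,b_i\}$, $i\in[K]$, form a class of VC dimension 1. Take the product of $D$ disjoint copies, with the empty set as target. Define $\mu$ by $(1-3\mu)^n=1/(2K)$, so that
$$\frac{\ln(2K)}{2n}\le3\mu\le\frac{\ln(2K)}n.$$
Give each $a_i$ mass $\mu$ and each $b_i$ mass $2\mu$. The total is at most $\ln(2K)/K\le1$. Put the rest on a point that every classifier labels 0.

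In a given copy, exactly one pair $\{a_i,b_i\}$ is entirely unobserved with probability at least $K\cdot\frac1{2K}\big(1-\frac{K-1}{2K}\big)\ge\frac14$. The version space of the copy then consists of $\emptyset$, $\{a_i\}$, $\{a_i,b_i\}$ and possibly other singletons. The largest distance from $\{a_i\}$ is $2\mu$, and from every other member it is at least $3\mu$.

Largest distances add over the copies, so the center uses $\{a_i\}$ in every such copy. Its expected error is therefore at least $D\mu/4$. The class is finite and the comparison of distances is strict, so the empirical center makes the same choices with probability tending to 1 as $m\to\infty$. □

## 5 Future Work

We have not optimized the constants, and our lower bound does not cover $D<9$. It would be interesting to find the smallest dimension at which all three regimes appear. The hard class is also large and artificial. For natural classes such as halfspaces, we would like a combinatorial parameter that tells how much unlabeled data is needed to make up for discarding the labeled sample.

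The rule of Section 4 is not computationally efficient, and its guarantee is an a priori bound, whereas the bounds of [1] adapt to the observed data. Finding an efficient version with a data-dependent guarantee remains open. Finally, outside the realizable case, the natural counterpart of the version space is the table of empirical errors of all classifiers in $F$. One can ask the same question about learning from that table and fresh unlabeled data.
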